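# Exact Conditional Tests for Hierarchical Log-Linear Models: A Sample Size Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The threshold of a test on a contingency table can be taken from a distribution-free large deviation bound, or from the exact conditional distribution given the margins. For two-way independence, the latter amounts to shuffling. The two calibrations are compared for every hierarchical log-linear model on a fixed number $k$ of variables with $m$ levels each, against all alternatives whose $L_1$ distance from the model is at least a small constant. The distribution-free log-likelihood test always succeeds with $O(m^k\log m)$ observations. So does the exact conditional test, if the model is decomposable. For every other model, exact conditional tests need $\exp(m^{\Theta(1)})$ observations in the worst case, even with the best choice of statistic. The lower bound comes from a single alternative, with empty cells, under which the conditional distribution of the sample is exactly the null one. It extends to all similar or unbiased tests, and it already holds for the hypothesis of no three-way interaction in $3\times m\times m$ tables.

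## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations of $k$ categorical variables. They take values in a product $\mathcal X$ of $k$ finite sets, with $M=|\mathcal X|$ cells, and have distribution $\nu$. Fix a family $\mathcal F=\{F_1,\dots,F_r\}$ of subsets of $\{1,\dots,k\}$, called *generators*, which cover all the variables and none of which contains another. A function on $\mathcal X$ is *additive* if it has the form

$$h(x)=\sum_{F\in\mathcal F}\theta_F(x_F),$$

where $x_F$ denotes the coordinates of $x$ in $F$. The hierarchical model $\mathcal M$ is the closure of the set of positive distributions with additive logarithm. We wish to test

$$\mathcal H_0:\nu\in\mathcal M\qquad\text{against}\qquad \nu\in\mathcal A(\varepsilon)=\Big\{\nu:\ \inf_{\mu\in\mathcal M}\|\nu-\mu\|_1\ge\varepsilon\Big\}.$$

The generators $\{1\},\{2\}$ give independence, and $\{1,3\},\{2,3\}$ give conditional independence. The three pairs from $\{1,2,3\}$ give the hypothesis of no three-way interaction. The model is *decomposable* if the generators can be ordered so that, for each $j\ge2$, the set $F_j\cap(F_1\cup\dots\cup F_{j-1})$ lies in one earlier generator. The first two examples are decomposable and the third is not.

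We consider two ways of calibrating a test in finite samples. The first uses a large deviation bound that holds throughout $\mathcal M$. Gretton and Györfi (2009) obtained strongly consistent tests of independence on growing partitions in this way.

The second conditions on the margins. The *fiber* of a sample is the set of sequences in $\mathcal X^n$ with the same marginal counts on every generator. Under $\mathcal H_0$ the likelihood is constant on fibers, so the sample is conditionally uniform on its fiber. An *exact conditional test* of level $\alpha$ is a rejection function $\psi:\mathcal X^n\to[0,1]$ whose average over every fiber is at most $\alpha$. This class contains Fisher's test, permutation tests of independence, and the Markov basis tests of Diaconis and Sturmfels (1998). It is the usual recommendation for sparse tables (Agresti, 1992).

Gretton and Györfi compared their asymptotic distribution-free thresholds with shuffling experimentally. They found a modest advantage for shuffling, whose convergence they did not analyse. We ask whether conditioning always detects what a distribution-free threshold detects, at a comparable sample size. Among hierarchical models, this holds exactly for the decomposable ones. For fixed $k$, a sufficiently small fixed $\varepsilon$, and $m\to\infty$ levels per variable, the worst-case sample sizes are as follows.

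| | Distribution-free threshold | Best exact conditional test |
|---|---|---|
| Decomposable | $O(m^k\log m)$ | $O(m^k\log m)$ |
| Not decomposable | $O(m^k\log m)$ | $\exp(m^{\Theta(1)})$ |

The upper bounds follow from the method of types. The main result is the exponential lower bound. It holds even for a test that knows the alternative and has unlimited computing power.

Earlier work on the power of conditional tests is largely favourable. Hoeffding (1952) showed that permutation thresholds lose nothing asymptotically in classical problems. Minimax rates are attained by permutation tests of independence (Berrett et al., 2021; Kim et al., 2022a) and, in several regimes, of conditional independence (Kim et al., 2022b). Chen et al. (2026) compare the latter with an oracle test. These independence and conditional independence hypotheses are all decomposable. Conditioning is known to degenerate in logistic regression with continuous covariates, where the sufficient statistic typically determines the data (see Barber and Janson, 2022). In our setting the sufficient statistics are ordinary marginal counts.

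The closest earlier results are algebraic. Decomposable models have quadratic Markov bases (Dobra, 2003), and this property characterizes them among graphical models (Geiger et al., 2006). De Loera and Onn (2006a,b) encoded arbitrary integer programs in three-way tables with one side of length three. They deduced that Markov bases of such tables contain moves of arbitrarily high degree. Hence some distributions outside the model satisfy all its equations of low degree. A degree bound does not show that any such distribution is far from the model, however, and so it does not exclude consistency at a fixed distance. To obtain a constant distance we need an encoding that survives the corruption of a constant fraction of the cells. We build one using ideas from probabilistically checkable proofs.

Section 2 treats the distribution-free threshold. Section 3 gives upper bounds for the exact conditional test, and Section 4 gives the lower bound. The tests are compared in Section 5. The combinatorial construction behind the lower bound is in Appendix A.

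## 2. Distribution-free threshold

Write $\nu_n$ for the empirical measure, $H$ for entropy, and $I$ for the Kullback–Leibler divergence. The log-likelihood statistic is

$$I_n=\inf_{\mu\in\mathcal M}I(\nu_n,\mu).$$

We use three standard facts (Csiszár and Shields, 2004, Section 2). There are at most $(n+1)^M$ possible empirical measures. The number of sequences with empirical measure $\tau$ lies between $(n+1)^{-M}e^{nH(\tau)}$ and $e^{nH(\tau)}$. Their total probability under $\mu$ is at most $e^{-nI(\tau,\mu)}$.

The argument of Gretton and Györfi (2009, Section 3.1) then applies to any model.

**Theorem 1** *Under $\mathcal H_0$, for every $\alpha\in(0,1)$,*

$$\mathbf P\{nI_n\ge M\log(n+1)+\log(1/\alpha)\}\le\alpha. \tag{1}$$

*If $\nu\in\mathcal A(\varepsilon)$, then*

$$\mathbf P\{I_n<\varepsilon^2/8\}\le2^Me^{-n\varepsilon^2/8}. \tag{2}$$

**Proof** Under $\mathcal H_0$ we have $I_n\le I(\nu_n,\nu)$, and summing over empirical measures gives (1). By Hoeffding's inequality and a union bound over subsets of $\mathcal X$, the event $\|\nu_n-\nu\|_1>\varepsilon/2$ has probability at most $2^Me^{-n\varepsilon^2/8}$. Outside this event, $\nu_n$ is at distance at least $\varepsilon/2$ from $\mathcal M$, and Pinsker's inequality gives $I_n\ge\varepsilon^2/8$. ■

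The *distribution-free test* rejects on the event in (1).

## 3. Upper bounds for the exact conditional test

Let $\mathcal T_n$ be the fiber of the sample. The exact conditional $p$-value $p_n$ is the proportion of sequences in $\mathcal T_n$ whose statistic is at least the observed $I_n$. Rejecting when $p_n\le\alpha$ is an exact conditional test of level $\alpha$.

Let $\hat\mu_n$ be the distribution of largest entropy with the same margins as $\nu_n$ on all generators. It is the maximum likelihood estimate in $\mathcal M$, and

$$I_n=H(\hat\mu_n)-H(\nu_n) \tag{3}$$

(Csiszár and Shields, 2004, Section 3). Since $\hat\mu_n$ is constant on the fiber, the sequences counted by $p_n$ have empirical entropy at most $H(\nu_n)$. Therefore

$$p_n\le\frac{(n+1)^Me^{nH(\nu_n)}}{|\mathcal T_n|}. \tag{4}$$

It remains to bound the size of the fiber from below.

### 3.1 Decomposable models

**Theorem 2** *If the model is decomposable, then for every sample,*

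$$p_n\le(n+1)^{(r+1)M}e^{-nI_n}.$$

**Proof** We use the classical product formula for $|\mathcal T_n|$ (see Lauritzen, 1996, Chapter 4). Order the generators as in the definition of decomposability, and put $B_j=F_j\cap(F_1\cup\dots\cup F_{j-1})$, with $B_1=\emptyset$. Write $H_n(F)$ for the entropy of the $F$-margin of $\nu_n$.

Build a sequence in the fiber one generator at a time. Suppose that the coordinates in $F_1\cup\dots\cup F_{j-1}$ have been chosen with the correct margins. The $B_j$-margin is then correct, because $B_j$ lies in an earlier generator. Within each group of observations sharing a value of $x_{B_j}$, the required values of $x_{F_j\setminus B_j}$ can be assigned in any order. The number of choices is a product of multinomial coefficients, and is at least

$$(n+1)^{-M}\exp\{n(H_n(F_j)-H_n(B_j))\}.$$

By the chain rule, and because conditioning reduces entropy,

$$H(\hat\mu_n)\le\sum_{j=1}^r\big(H_n(F_j)-H_n(B_j)\big).$$

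Thus $|\mathcal T_n|\ge(n+1)^{-rM}e^{nH(\hat\mu_n)}$. Now apply (3) and (4). ■

For two-way independence $r=2$, so the shuffling threshold is at most three times the threshold in (1), whatever the data. In particular, the full permutation test at level $n^{-2}$ is strongly consistent under the partition conditions that Gretton and Györfi (2009, Section 3.1) impose on their log-likelihood test.

### 3.2 Arbitrary models

Let $A$ be the zero-one matrix that maps a table to its margins. A *circuit* is a nonzero integer vector in $\ker A$ with minimal support and coprime entries. Every $v\in\ker A$ is a nonnegative combination of at most $M$ circuits whose nonzero entries agree in sign with those of $v$. The entries of a circuit are bounded in absolute value by the largest absolute minor of $A$ (Sturmfels, 1996, Chapter 4).

Let $\Gamma\ge1$ bound the absolute values of all circuit entries. Each column of $A$ has $r$ ones, so Hadamard's inequality allows $\Gamma=r^{M/2}$.

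**Theorem 3** *For every hierarchical model and every sample,*

$$p_n\le(n+1)^{2M}\exp\big\{-nI_n/2+M\sqrt{\rho n}\big\} \tag{5}$$

*with $\rho=M\Gamma$. If every cell count is at least $2M$, then (5) holds with $\rho=M$.*

**Proof** Put $t=n\nu_n$ and $t^*=n(\nu_n+\hat\mu_n)/2$, so that $t^*-t\in\ker A$. We first find a nonnegative integer table $t'$ with $At'=At$ and $\|t'-t^*\|_\infty\le\rho$.

In the general case, write $t^*-t=\sum_i\lambda_ig_i$ as a combination of circuits of the kind just described, and take $t'=t+\sum_i\lfloor\lambda_i\rfloor g_i$. Each entry of $t'$ lies between the corresponding entries of $t$ and $t^*$, so it is nonnegative.

In the second case, use the usual basis of $\ker A$ by interaction contrasts,

$$\bigotimes_{v\in W}(e_{x_v}-e_1)\otimes\bigotimes_{v\notin W}e_1.$$

Here $W$ ranges over the sets contained in no generator, level $1$ is a reference level, and $x_v\ne1$. These vectors have entries $0,\pm1$. Rounding the coefficients of $t^*-t$ gives an integer table within $M$ of $t^*$ in every cell. It is nonnegative because $t^*\ge t/2\ge M$.

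For $x,y\in[0,1]$ we have $|x\log x-y\log y|\le\sqrt{|x-y|}$. Together with (3) and the concavity of entropy, this gives

$$H(t'/n)\ge H(t^*/n)-M\sqrt{\rho/n}\ge H(\nu_n)+I_n/2-M\sqrt{\rho/n}.$$

All sequences with table $t'$ belong to the fiber. Hence $|\mathcal T_n|\ge(n+1)^{-M}e^{nH(t'/n)}$, and (4) gives (5). ■

Thus a polynomial sample size suffices against alternatives whose cell probabilities are all at least a fixed negative power of $M$. It also suffices for no three-way interaction in $2\times m\times m$ tables, where the circuits correspond to cycles of a bipartite graph and $\Gamma=1$.

## 4. Lower bound for non-decomposable models

**Theorem 4** *There are absolute constants $c,\varepsilon_0>0$ and $m_0$ with the following property. Consider a non-decomposable hierarchical model on $k$ variables with $m\ge m_0$ levels each. There is a distribution $\nu\in\mathcal A(4^{-k}\varepsilon_0)$ such that $\nu^n$ is constant on every fiber, for all $n\le\exp(m^c)$.*

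*For these $n$, every exact conditional test of level $\alpha$ therefore has power at most $\alpha$ at $\nu$. For the hypothesis of no three-way interaction, the same holds in $3\times m\times m$ tables.*

The alternative will be an exponential tilt of a null distribution. The tilting function is additive modulo a very large integer, so its sample sum can be read off the margins. Over the real numbers, it is far from every additive function.

### 4.1 Reduction to a congruence

For $S\subset\mathcal X$, write $S_F=\{x_F:x\in S\}$. Let $Q\ge2$ be an integer and let $0<\eta\le1$. A *$(Q,\eta)$-obstruction* consists of a nonempty set $S\subset\mathcal X$ and a function $u:S\to\{0,1\}$ with three properties.

- **(O1)** If $x_F\in S_F$ for every generator $F$, then $x\in S$.
- **(O2)** On $S$, the function $u$ agrees modulo $Q$ with an additive function taking values in $\mathbb Z_Q$.
- **(O3)** Every real additive function $h$ satisfies $|h-u|>\eta$ on at least $\eta|S|$ cells of $S$.

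These properties are preserved if unused levels are added to any variable.

**Lemma 5** *Given a $(Q,\eta)$-obstruction, let $\nu(x)=2^{u(x)}/Z$ on $S$ and $\nu(x)=0$ elsewhere, where $Z$ is the normalizing constant. Then $\nu\in\mathcal A(\eta^2/4)$, and $\nu^n$ is constant on every fiber for all $n<Q$.*

**Proof** By (O1), a fiber is either disjoint from $S^n$ or contained in it. In the first case $\nu^n$ vanishes on it. In the second case, (O2) shows that $\sum_iu(x_i)$ is constant modulo $Q$ on the fiber. This sum lies between $0$ and $n<Q$, so it is constant as an integer. Hence $\nu^n$ is constant on the fiber.

Let $\mu\in\mathcal M$ be positive. The function $h=\log_2(Z\mu)$ is additive. At a cell of $S$ where $|h-u|>\eta$,

$$|\mu(x)-\nu(x)|=\nu(x)\,\big|2^{h(x)-u(x)}-1\big|\ge\frac{1-2^{-\eta}}{2|S|}\ge\frac{\eta}{4|S|}.$$

By (O3), $\|\mu-\nu\|_1\ge\eta^2/4$. The bound extends to all of $\mathcal M$ by continuity. ■

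### 4.2 No three-way interaction

Say that a function $\varphi:\mathbb Z_Q\to\mathbb R$ *passes* the pair $(f,g)\in\mathbb Z_Q^2$ if

$$|\varphi(f+g)-\varphi(f)-\varphi(g)|\le1.$$

If $Q=2^\ell-1$ and $\varphi$ passes all the pairs $(2^i,2^i)$, $0\le i<\ell$, then a weighted telescoping sum gives $|\varphi(1)|\le1$. A single failed pair invalidates this argument. The next result tolerates a constant proportion of failures, with a list of size polynomial in $\log Q$. It is proved in Appendix A.

**Proposition 6** *There are absolute constants $\delta\in(0,1)$, $K$ and $C$ such that the following holds for every $d\ge1$, with $Q=2^{2^d}-1$. There is a nonempty list $R$ of at most $C^d$ pairs in $\mathbb Z_Q^2$, possibly with repetitions, such that every $\varphi$ passing all but at most $\delta|R|$ of them satisfies $|\varphi(1)|\le K$.*

We turn this list into a table. The use of a variable with three levels to encode linear equations follows De Loera and Onn (2006a).

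**Lemma 7** *There is an absolute constant $\eta>0$ such that, for $Q$ and $R$ as in Proposition 6, the model with generators $\{1,2\},\{1,3\},\{2,3\}$ has a $(Q,\eta)$-obstruction in a table of size at most $3\times18|R|\times6|R|$.*

**Proof** For each entry $(f,g)$ of $R$, create six distinct layers, carrying the triples

$$(f,g,-f-g),\quad(f+g,0,-f-g),\quad(g,0,-g),\quad(0,g,-g),\quad(1,0,0),\quad(0,0,0). \tag{6}$$

The layers are the levels of the third variable. If a layer $e$ carries $(f_1,f_2,f_3)$, let $\sigma(e)\in\{0,1\}$ be the value of $f_1+f_2+f_3$ modulo $Q$. The first variable has levels $1,2,3$, read cyclically. The levels of the second variable are the labels $(i,f_i)$ that occur in some layer.

In layer $e$, the set $S$ contains the six cells

$$x^+_{i,e}=(i,(i,f_i),e),\qquad x^-_{i,e}=(i+1,(i,f_i),e),\qquad i=1,2,3.$$

Put $u(x^+_{1,e})=\sigma(e)$, and put $u=0$ on the other five cells. Thus $|S|=36|R|$.

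To check (O1), consider a cell $(j,(i,g),e)$. The condition on the generator $\{1,2\}$ forces $j\in\{i,i+1\}$, and the condition on $\{2,3\}$ forces $g=f_i$. So the cell lies in $S$.

To check (O2), put $(\beta_1,\beta_2,\beta_3)=(f_2+f_3,\,0,\,f_2)$ in layer $e$, and define

$$\theta_{12}(i,(i,g))=g,\quad\theta_{12}(i+1,(i,g))=0,\quad\theta_{13}(i,e)=\beta_i,\quad\theta_{23}((i,f_i),e)=-\beta_{i+1}.$$

The sum of these functions vanishes at $x^-_{i,e}$. At $x^+_{i,e}$ it equals $f_i+\beta_i-\beta_{i+1}$, which is $\sigma(e)$ for $i=1$ and zero for $i=2,3$.

For (O3), choose $\eta\le\delta/36$ with $\eta<1/(24K+12)$. Let $h=\theta_{12}+\theta_{13}+\theta_{23}$ now be any real additive function. Define

$$\tau_i(g)=\theta_{12}(i,(i,g))-\theta_{12}(i+1,(i,g)),$$

with $\tau_i(g)=0$ if the label $(i,g)$ does not occur. In the alternating sum over a layer, the terms $\theta_{13}$ and $\theta_{23}$ cancel:

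$$\sum_{i=1}^3\big(h(x^+_{i,e})-h(x^-_{i,e})\big)=\tau_1(f_1)+\tau_2(f_2)+\tau_3(f_3). \tag{7}$$

The same alternating sum of $u$ equals $\sigma(e)$.

Suppose that $|h-u|>\eta$ on fewer than $\eta|S|$ cells of $S$. Then, for all but at most $\delta|R|$ entries $(f,g)$ of $R$, all 36 associated cells satisfy $|h-u|\le\eta$. Take such an entry, and let $s_1,\dots,s_6$ be the values of (7) on the layers (6). Then $|s_5-1|\le6\eta$, and $|s_j|\le6\eta$ for $j\ne5$. Moreover,

$$s_2-s_1-s_3+s_4=\tau_1(f+g)-\tau_1(f)-\tau_1(g)+\tau_1(0),\qquad s_5-s_6=\tau_1(1)-\tau_1(0).$$

The function $\varphi=(\tau_1-\tau_1(0))/(24\eta)$ therefore passes every such entry. At least one such entry exists, so

$$\varphi(1)\ge\frac{1-12\eta}{24\eta}>K.$$

This contradicts Proposition 6. ■

### 4.3 The remaining models

**Proof of Theorem 4** Join two variables by an edge when some generator contains both. A model is decomposable if and only if this graph is chordal and each of its cliques lies in a generator (Beeri et al., 1983).

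A non-decomposable model therefore has a chordless cycle of length at least four, or a minimal clique contained in no generator. Let $W$ be its vertex set, labelled $1,\dots,\ell$. The maximal sets among the intersections $F\cap W$ are, respectively, the edges of the cycle, or all subsets of $W$ of size $\ell-1$, where $\ell\ge3$. We transfer the obstruction of Lemma 7 to these two models on $W$, and then to the whole model.

*Cycles.* Replace each cell $(x_1,x_2,x_3)\in S$ by $(x_1,x_2,x_3,x_3,\dots,x_3)$, keeping the value of $u$. The generators $\{j,j+1\}$ with $3\le j<\ell$ force the repeated coordinates to be equal, and the other three generators then give (O1). On the new support, the additive functions are exactly those of the three-variable model. So (O2) and (O3) hold with the same parameters.

*All subsets of size $\ell-1$.* The case $\ell=3$ is Lemma 7. Given a $(Q,\eta')$-obstruction $(S,u)$ for $\ell-1$ variables, put

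$$S'=S\times\{0,1\},\qquad u'(x,y)=y\,u(x).$$

The generator $\{1,\dots,\ell-1\}$ forces $x\in S$, and any other generator forces $y\in\{0,1\}$. This gives (O1). Multiplying each term in the representation of $u$ by $y$ gives (O2).

If $h$ is additive in the larger model, then $h(x,1)-h(x,0)$ is additive in the smaller one. It therefore differs from $u(x)$ by more than $\eta'$ for at least $\eta'|S|$ values of $x$. For each of them, $|h-u'|>\eta'/2$ at $(x,0)$ or at $(x,1)$. Hence $(S',u')$ is a $(Q,\eta'/2)$-obstruction.

*The whole model.* Fix every variable outside $W$ at one level. Each such variable lies in a generator, and each generator of the model on $W$ lies in a member of $\mathcal F$. So (O1) persists. The additive functions on the support are unchanged, so (O2) and (O3) persist as well.

We have obtained a $(Q,2^{3-k}\eta)$-obstruction with at most $18C^d$ levels per variable, where we may assume $C\ge2$. Take the largest $d$ with $18C^d\le m$, and fix $0<c<1/\log_2C$. For all sufficiently large $m$,

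$$Q=2^{2^d}-1>\exp(m^c).$$

Lemma 5 now proves the theorem with $\varepsilon_0=16\eta^2$. The statement about $3\times m\times m$ tables follows in the same way, directly from Lemma 7. ■

In the three-way construction, every empty cell lies in an empty margin, and every other cell has probability at least $1/(4m)$. The failure thus persists when all cells that are not excluded by the margins have exponentially large expected counts. Mixing $\nu$ with the uniform distribution, with weight $\exp(-2m^c)$, gives a strictly positive alternative. For $n\le\exp(m^c)$, the power there is at most $\alpha+\exp(-m^c)$.

## 5. Comparison of the tests

Throughout this section $\mathcal F$ is fixed, each variable has $m\ge2$ levels, and $M=m^k$.

**Corollary 8** *Fix $\alpha\in(0,1/2)$ and $0<\varepsilon\le4^{-k}\varepsilon_0$. The distribution-free test of level $\alpha$ has power at least $1-\alpha$ throughout $\mathcal A(\varepsilon)$ with $O(M\log M)$ observations. Let $N(m)$ be the least sample size at which some exact conditional test of level $\alpha$ has this property. If the model is decomposable, then $N(m)=O(M\log M)$. Otherwise, for $m\ge m_0$,*

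$$\exp(m^c)<N(m)\le\exp(O(m^k)).$$

**Proof** By (2), the event $I_n\ge\varepsilon^2/8$ has probability at least $1-\alpha$ once $n$ exceeds a suitable multiple of $M$. On this event, the distribution-free test rejects if $n$ is a sufficiently large multiple of $M\log M$. By Theorem 2, so does the conditional test in a decomposable model. In any model, (5) gives $p_n\le\alpha$ on this event if $n$ is a sufficiently large multiple of $M^3r^{M/2}$. The lower bound is Theorem 4. ■

The same dichotomy can be expressed through strong consistency on growing tables. Call a sequence of tests *uniformly strongly consistent* if its worst-case error probabilities over $\mathcal M$ and $\mathcal A(\varepsilon)$ are summable in $n$. By the Borel–Cantelli lemma, such a sequence almost surely makes finitely many errors.

**Corollary 9** *Fix $0<\varepsilon\le4^{-k}\varepsilon_0$, and let $m=m_n$ satisfy*

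$$\frac{m_n^k\log n}{n}\to0,\qquad m_n\ge(\log n)^{1/c}.$$

*The distribution-free test at level $n^{-2}$ is uniformly strongly consistent for every hierarchical model. A uniformly strongly consistent sequence of exact conditional tests, with levels tending to zero, exists if and only if the model is decomposable.*

**Proof** The first condition makes (2) summable. It also implies that, for large $n$, the distribution-free test at level $n^{-2}$ rejects whenever $I_n\ge\varepsilon^2/8$. By Theorem 2, the same is true of the test $p_n\le n^{-2}$ in a decomposable model.

The second condition gives $n\le\exp(m_n^c)$. In a non-decomposable model, Theorem 4 then bounds the worst-case power of an exact conditional test by its level, for all large $n$. ■

Finally, the lower bound extends beyond tests that condition explicitly. A test is *similar* if its rejection probability is constant on $\mathcal M$. The following is the usual completeness argument (Lehmann and Romano, 2005, Chapter 4).

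**Corollary 10** *Let $\nu$ be as in Theorem 4, and let $n\le\exp(m^c)$. Every polynomial of degree at most $n$ in the cell probabilities that vanishes on $\mathcal M$ also vanishes at $\nu$. In particular, a level-$\alpha$ test on $n$ observations has power at most $\alpha$ at $\nu$ if it is similar, or if it is unbiased against all distributions outside $\mathcal M$.*

**Proof** On the simplex, such a polynomial can be written as $\mu\mapsto\mathbf E_\mu\psi$ for some $\psi:\mathcal X^n\to\mathbb R$. On the positive part of the model, different fibers correspond to different monomials in the parameters $e^{\theta_F(x_F)}$, up to a common normalizing factor. These monomials are linearly independent, so $\psi$ sums to zero over each fiber. Since $\nu^n$ is constant on fibers, $\mathbf E_\nu\psi=0$.

For a similar test, apply this to the power function minus its constant value on $\mathcal M$. An unbiased test is similar by continuity, because $\mathcal M$ has empty interior in the simplex. ■

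The Hilbert–Schmidt independence criterion, with characteristic kernels, is a polynomial of degree four that vanishes exactly under independence. Corollary 10 shows that a non-decomposable model has no comparable criterion of degree at most $\exp(m^c)$, even if it is only required to be nonzero on $\mathcal A(4^{-k}\varepsilon_0)$.

## 6. Conclusion

For a fixed decomposable model, conditioning on the margins retains the sample size guarantee of the distribution-free log-likelihood test, up to a constant factor. For every other hierarchical model, its worst-case cost is exponential in a power of the number of levels, even at a constant distance from the model. Neither a better statistic nor a better sampler can remove this cost, since the conditional distributions under the null and the alternative coincide.

The lower bound is asymptotic and concerns the worst case. The proof gives very small values of $c$ and $\varepsilon_0$, and says nothing about how often the failure occurs in applications. Three questions remain open: the best exponent $c$, whether the failure can occur when all marginal cell probabilities are at least a fixed negative power of $m$, and how far the conditioning must be relaxed to restore a polynomial sample size.

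## Appendix A. Proof of Proposition 6

The identity $2^{2^d}=1$ holds in $\mathbb Z_Q$ and fails in $\mathbb R$. We spread its verification over a constant proportion of a short list, using three borrowed ideas. A claim about a high power is reduced to a random combination of two claims about its square root, as in the halving protocol of Pietrzak (2019). An expander maintains the proportion of false claims from round to round, as in Alon et al. (1992) and Dinur (2007). Linearity testing (Blum et al., 1993), composed as in Arora et al. (1998), checks all rounds at once.

We use the following theorem of Gabber and Galil (1981). For any $q$, consider the five permutations of $\mathbb Z_q^2$ that send $(s,t)$ to

$$(s,t),\quad(s,s+t),\quad(s,s+t+1),\quad(s+t,t),\quad(s+t+1,t).$$

The union of the five images of a set of density $p$ has density at least $p(1+\gamma_0(1-p))$, where $\gamma_0=(2-\sqrt3)/4$. Let $\pi_1,\dots,\pi_5$ be the inverse maps, with $\pi_1$ the identity, and put $\gamma=\gamma_0/4$. If $U$ has density at least $1/2$ and $z$ is uniform, then

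$$\mathbf P\{\pi_iz\in U\text{ for some }i\}\ge1/2+\gamma. \tag{8}$$

Fix the absolute constants

$$\Lambda=\lceil10/\gamma\rceil,\qquad b=\Lambda^5,\qquad L=10\Lambda,\qquad B=(L+5)^2,$$

$$C_1=2L+24,\qquad K=6C_1+1,\qquad\delta=\gamma/(38B).$$

### A.1 Construction of the list

Let $G=\mathbb Z_{b^d}^2$. Identify each $a\in\{0,\dots,b-1\}^2$, through a fixed bijection, with a vector

$$(\lambda_1,\dots,\lambda_5,\lambda_1',\dots,\lambda_5')\in\{0,\dots,\Lambda-1\}^{10}.$$

Given $a$ and $z\in G$, write $z_0=a+bz$ and $z_i=\pi_iz$ for $1\le i\le5$. Thus $z_1=z$. If $a$ and $z$ are independent and uniform, then $z_0$ is uniform on $G$.

Put $A_j=2^{2^{d-j}}$ for $0\le j\le d$, so that $A_j=A_{j+1}^2$. Define functions $x_j,y_j:G\to\mathbb Z_Q$ for $j\le d$, and $w_j:G\to\mathbb Z_Q$ for $j<d$, by

$$y_0=1,\qquad x_j=A_jy_j,\qquad w_j=A_{j+1}y_j,$$

and

$$y_{j+1}(z_0)=\sum_{i=1}^5\big(\lambda_iw_j(z_i)+\lambda_i'y_j(z_i)\big). \tag{9}$$

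To see that (9) is well defined, suppose inductively that $y_j(z)$ depends only on $z$ modulo $b^j$. The maps $\pi_i$ are affine with integer coefficients, so the right side depends only on $a$ and on $z$ modulo $b^j$. These are determined by $z_0$ modulo $b^{j+1}$, which completes the induction.

Multiplying (9) by $A_{j+1}$ gives

$$x_{j+1}(z_0)=\sum_{i=1}^5\big(\lambda_ix_j(z_i)+\lambda_i'w_j(z_i)\big). \tag{10}$$

Since $A_0=Q+1$, we have $x_0=y_0=1$. Since $A_d=2$, we have

$$x_d(z)=2y_d(z). \tag{11}$$

Collect the values of all these functions at $z$ in a vector $Y(z)\in\mathbb Z_Q^{3d+2}$. The $2d+1$ relations (9)–(11) take the form

$$\sum_{i=0}^5E_iY(z_i)=0.$$

The $E_i$ are integer matrices depending on $a$, and each row of $(E_0,\dots,E_5)$ has $\ell_1$ norm at most $L$.

Let $\xi,\xi'$ range over $\{1,\dots,B\}^{3d+2}$, and let $\zeta$ range over $\{1,\dots,B\}^{2d+1}$. Put

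$$f_i=\langle\xi,Y(z_i)\rangle,\qquad f_i'=\langle\xi',Y(z_i)\rangle,\qquad g_i=\langle\zeta,E_iY(z_i)\rangle.$$

For every choice of $(a,z,\xi,\xi',\zeta)$, the list $R$ contains the 19 pairs

$$(f_i,f_i'),\quad(f_i,g_i),\quad(g_0+\dots+g_{i-1},\,g_i)\quad(0\le i\le5),\qquad(f_1,1), \tag{12}$$

where an empty sum is zero. Thus $|R|=19\,b^{2d+2}B^{8d+5}\le C^d$ for an absolute constant $C$.

Since $g_0+\dots+g_5=0$, a function that passes the six pairs of the third kind satisfies, by telescoping,

$$\Big|\sum_{i=0}^5\varphi(g_i)\Big|\le6. \tag{13}$$

### A.2 Approximate real solutions

Suppose that $\varphi$ fails at most $\delta|R|$ pairs. Take $a,z,\xi,\xi',\zeta$ independent and uniform. Call $(a,z)$ *good* if, conditionally on $(a,z)$, the probability that $\varphi$ fails some pair in (12) is at most $1/B$. By Markov's inequality,

$$\mathbf P\{(a,z)\text{ is not good}\}\le19B\delta=\gamma/2. \tag{14}$$

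For any integer vector $\xi$, write $\varphi_z(\xi)=\varphi(\langle\xi,Y(z)\rangle)$. Define $\tilde Y(z)\in\mathbb R^{3d+2}$ by letting $\tilde Y_s(z)$ be the smallest median of

$$\Delta_{z,s}(\xi)=\varphi_z(\xi+e_s)-\varphi_z(\xi),$$

for $\xi$ uniform on its box. Given $\varphi$, this vector depends only on $z$.

**Lemma 11** *If $(a,z)$ is good, then*

$$\Big\|\sum_{i=0}^5E_i\tilde Y(z_i)\Big\|_\infty\le C_1.$$

*Moreover, the coordinates of $\tilde Y(z)$ corresponding to $x_0$ and $y_0$ are equal, and lie within $1$ of $\varphi(1)$.*

**Proof** All probabilities here are conditional on $(a,z)$. Translating $(\xi,\xi',\zeta)$ by a fixed integer vector of $\ell_1$ norm $t$ moves it out of its box with probability at most $t/B$. Hence $\varphi$ passes all the pairs (12) at the translated point, except with probability at most $(t+1)/B$.

The pairs $(f_i,f_i')$ at $(\xi+e_s,\xi')$ and at $(\xi,\xi'+e_s)$ have the same sum. Comparing them gives

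$$\mathbf P\{|\Delta_{z_i,s}(\xi)-\Delta_{z_i,s}(\xi')|>2\}\le4/B.$$

The two increments are i.i.d., and the second lies weakly on each side of its median with probability at least $1/2$. Therefore

$$\mathbf P\{|\Delta_{z_i,s}(\xi)-\tilde Y_s(z_i)|>2\}\le8/B. \tag{15}$$

Fix a row index $l$, and let $v_i$ be row $l$ of $E_i$, so that $\sum_i\|v_i\|_1\le L$. Move from $\xi$ to $\xi+v_i$ in unit steps. Each step changes $\varphi_{z_i}$ by $\pm\Delta_{z_i,s}(\xi+v)$, for some $s$ and some fixed $v$ with $\|v\|_1\le L$. By (15) and a union bound over at most $L$ steps in total,

$$\Big|\sum_{i=0}^5\big(\varphi_{z_i}(\xi+v_i)-\varphi_{z_i}(\xi)\big)-\sum_{i=0}^5\langle v_i,\tilde Y(z_i)\rangle\Big|\le2L, \tag{16}$$

except with probability at most $L(L+8)/B$.

Next, regard $g_i$ as a function of $\zeta$. The pairs $(f_i,g_i)$ at $(\xi+v_i,\zeta)$ and at $(\xi,\zeta+e_l)$ have the same sum. If $\varphi$ passes both, then

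$$\big|\varphi_{z_i}(\xi+v_i)-\varphi_{z_i}(\xi)-\varphi(g_i(\zeta+e_l))+\varphi(g_i(\zeta))\big|\le2.$$

Sum over $i$, and apply (13) at $\zeta$ and at $\zeta+e_l$. This gives

$$\Big|\sum_{i=0}^5\big(\varphi_{z_i}(\xi+v_i)-\varphi_{z_i}(\xi)\big)\Big|\le24, \tag{17}$$

except with probability at most $(L+9)/B$.

Since $L(L+8)+L+9<B$, there is a point at which (16) and (17) both hold. It follows that

$$\Big|\sum_{i=0}^5\langle v_i,\tilde Y(z_i)\rangle\Big|\le2L+24=C_1.$$

This conclusion does not involve $(\xi,\xi',\zeta)$. It therefore holds for every row $l$, with no union bound over rows.

Finally, the coordinates $x_0$ and $y_0$ of $Y(z)$ both equal $1$. The corresponding increments both equal $\varphi(f_1+1)-\varphi(f_1)$. By the last pair in (12), this lies within $1$ of $\varphi(1)$ with probability greater than $1/2$. Its median therefore does too. ■

### A.3 Propagation of the discrepancy

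Denote the coordinates of $\tilde Y$ by $\tilde x_j,\tilde y_j,\tilde w_j$, and put

$$D_j=\tilde y_j-\tilde x_j/A_j,\qquad U_j=\{z\in G:|D_j(z)|>3C_1\}.$$

Let $G'$ be the set of $z$ for which $(a,z)$ is good for at least one $a$. By (14), its density is at least $1-\gamma/2$.

Assume that $|\varphi(1)|>K$. We show by induction that every $U_j$ has density at least $1/2$. For $z\in G'$, Lemma 11 gives

$$|D_0(z)|\ge(1-1/A_0)(|\varphi(1)|-1)>3C_1.$$

Thus $G'\subset U_0$.

Suppose that $U_j$ has density at least $1/2$, where $j<d$. Define

$$D_j'=\tilde w_j-\tilde x_j/A_{j+1},\qquad D_j''=\tilde y_j-\tilde w_j/A_{j+1}.$$

Then $D_j=D_j''+D_j'/A_{j+1}$. Since $A_{j+1}\ge2$, we have $\max(|D_j'|,|D_j''|)>2C_1$ on $U_j$. Put

$$\Sigma(a,z)=\sum_{i=1}^5\big(\lambda_iD_j'(z_i)+\lambda_i'D_j''(z_i)\big).$$

If $(a,z)$ is good, Lemma 11 applied to the rows (9) and (10) gives

$$|D_{j+1}(z_0)-\Sigma(a,z)|\le3C_1/2. \tag{18}$$

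Fix $z$ such that $z_i\in U_j$ for some $i\in\{1,\dots,5\}$. The ten numbers $D_j'(z_i),D_j''(z_i)$ do not depend on $a$, and one of them exceeds $2C_1$ in absolute value. Given the other nine multipliers, at most five values of its multiplier put $\Sigma(a,z)$ in the interval $[-9C_1/2,\,9C_1/2]$. Hence $|\Sigma(a,z)|>9C_1/2$ with probability at least $1-5/\Lambda$ over $a$. If in addition $(a,z)$ is good, then (18) gives $z_0\in U_{j+1}$.

Since $z_0$ is uniform, (8) and (14) yield

$$\frac{|U_{j+1}|}{|G|}\ge\frac12+\gamma-\frac5\Lambda-\frac\gamma2\ge\frac12.$$

This completes the induction.

For $z\in G'$, however, Lemma 11 applied to the row (11) gives $|D_d(z)|\le C_1/2$. Thus $U_d$ is disjoint from $G'$, and its density is at most $\gamma/2<1/2$. This contradiction proves that $|\varphi(1)|\le K$. ■
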